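# Faithfulness Without Exceptions: A Class of Zero-Inflated Count Networks with Arbitrary Graphs, Signs and Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based causal discovery relies on faithfulness, which is usually defended by showing that its violations have measure zero. That defense does not apply to systems whose parameters are tuned, such as regulatory networks. We exhibit a class of Bayesian networks for zero-inflated counts in which every member is faithful. Each node has a generalized hypergeometric distribution with unbounded support. Its log-rate is a polynomial, involving every parent, in the Hill transforms $x^\nu/(K+x^\nu)$ of the parent counts, where $\nu$ is a fixed positive integer and $K>0$ a fixed transcendental number. The log-odds of an extra zero reweight the additive blocks of this polynomial, with identical blocks weighted equally. The graph, the signs of the effects and the interactions among parents are arbitrary. In the same class, the distribution of any set of nodes determines their ancestral graph and its log-rates, hidden ancestors included. On compact parameter sets with a fixed number of nodes, a lower bound on edge strengths implies strong faithfulness, so the PC and FCI algorithms are uniformly consistent. Two counterexamples show that faithfulness can fail if edges may bypass the rate or if the log-rates need not be polynomial.

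**Keywords:** Bayesian network; Causal faithfulness; Directed acyclic graph; Hidden variables; Uniform consistency; Zero-inflated count data.

## 1. Introduction

Many methods for learning causal structure read the absence of dependence as the absence of a causal connection. The assumption behind this reading is faithfulness: every conditional independence in the distribution is implied by the causal directed acyclic graph (DAG). It underlies the PC and FCI algorithms (Spirtes et al., 2000), and it fails when opposing influences cancel.

This paper studies faithfulness for zero-inflated count data. The motivating example is a gene regulatory network observed through single-cell RNA sequencing. Such networks combine activation with inhibition, and selection may have balanced one against the other. Andersen (2013) argues that self-regulating systems are where violations should be expected.

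The standard justification of faithfulness is that it is typical. Unfaithful parameters form a null set in linear Gaussian and multinomial networks (Spirtes et al., 2000; Meek, 1995). Boeken et al. (2024) obtain typicality results for nonparametric classes and regular conditional exponential families. These results allow an exceptional set, and that set has statistical consequences. Distributions near it prevent uniformly consistent causal inference (Robins et al., 2003). Strong faithfulness removes them by assumption (Zhang and Spirtes, 2003), but can exclude a large share of Gaussian models (Uhler et al., 2013). Cancellation is also studied in nonparametric models (arXiv:2612.35099).

One response has been to weaken the assumption (Ramsey et al., 2006; Mazaheri et al., 2026). Another is to find conditions that imply it. Sadeghi (2017) characterizes faithfulness through properties of the independence relation. For undirected graphs, it follows under regularity conditions from tree structure with binary or Gaussian variables (Becker et al., 2000), or from total positivity (Fallat et al., 2017). These last two conditions exclude competing paths or competing signs from the outset.

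Work on count networks has concentrated on identifiability (Park and Raskutti, 2015; Park and Park, 2019; Choi et al., 2020; Gao et al., 2026; Song et al., 2026). Our starting point is the zero-inflated generalized hypergeometric DAG (ZiG-DAG) of Choi and Ni (2023). At the end of their Section 3, they assert without proof that the asymmetry of count distributions prevents positive and negative effects from cancelling in these models. If so, faithfulness would be a consequence of the model.

We show that the assertion is false as stated, and then prove it for a broad class that we call Hill ZiG-DAGs. Their supports are unbounded, and their log-rates are polynomials in a saturating transform of the parent counts. We assume that one constant in this transform is transcendental and that zero inflation treats identical terms of the log-rate alike. Then every parameter value on every DAG is faithful, including exactly balanced feed-forward loops, nonmonotone effects and interactions of exclusive-or type. We know of no earlier result that gives faithfulness at every parameter value while allowing arbitrary DAGs and effects of both signs. The proof also yields identifiability with hidden nodes and, on compact parameter sets, strong faithfulness from a bound on individual edges.

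Section 2 defines the model, and Section 3 states the main results. Section 4 gives their consequences for structure learning. Section 5 discusses limitations. Proofs are in the appendices.

## 2. Bayesian Networks for Zero-Inflated Counts with Saturating Effects

### 2.1 Notation and Background

Let $\mathbb N=\{0,1,\dots\}$, and let $\mathcal G$ be a DAG on a finite set $V$ with parent sets $pa(j)$. A Bayesian network $(\mathcal G,p)$ for counts $X=(X_j)_{j\in V}$ has mass function
$$p(x)=\prod_{j\in V}p_j(x_j\mid x_{pa(j)}).$$
We write $an(S)$ for $S$ together with its ancestors. The marginal law on $an(S)$ is the product of the factors indexed by $an(S)$.

Nodes $a,b\notin C$ are d-connected given $C$ if and only if a path avoiding $C$ joins them in the moral graph of $an(\{a,b\}\cup C)$ (Lauritzen et al., 1990). In this undirected graph, two nodes are joined when they are adjacent or have a common child in that ancestral set. Two sets are d-separated when no member of one is d-connected to a member of the other. D-separation always implies conditional independence. The network is *faithful* if the converse holds for all disjoint $A,B,C\subset V$.

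### 2.2 Hill Zero-Inflated Generalized Hypergeometric DAGs

A generalized hypergeometric distribution (Kemp, 1968) gives $x$ the mass $w(x)\lambda^x/F(\lambda)$, where
$$w(x)=\frac{(\mathsf a_1)_x\cdots(\mathsf a_r)_x}{(\mathsf b_1)_x\cdots(\mathsf b_s)_x\,x!},\qquad F(\lambda)=\sum_{x\ge0}w(x)\lambda^x. \tag{1}$$
Here $(\cdot)_x$ is the rising factorial, the shape parameters are real, and $r\le s+1$. We always require $w(x)>0$ for all $x\in\mathbb N$. The radius of convergence $R$ is infinite if $r\le s$ and equals one otherwise.

Examples include the Poisson, hyper-Poisson and negative binomial families. We call $\lambda$ the *rate*. For the negative binomial it is the probability parameter, not the mean.

Fix a positive integer $\nu$ and a number $K>0$. Define the Hill transform
$$\varphi(x)=\frac{x^\nu}{K+x^\nu},$$
applied to vectors coordinatewise, and write $u=\varphi(x)$.

Given a polynomial, join two of its variables if some monomial contains both. For each connected component $S$, the sum of the nonconstant monomials in the variables of $S$ is called a *block*. The polynomial is a constant plus the sum of its blocks.

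**Definition 1 (Hill ZiG-DAGs)** *A Bayesian network is a Hill ZiG-DAG if, for every node $j$,*
$$p_j(x_j\mid x_{pa(j)})=\pi_j(u)\,1\{x_j=0\}+\{1-\pi_j(u)\}\frac{w_j(x_j)e^{x_j\eta_j(u)}}{F_j(e^{\eta_j(u)})},$$
*where $w_j,F_j$ have the form (1), with radius $R_j$, and the following hold.*

*(a) The log-rate $\eta_j$ is a real polynomial that depends on $u_k$ exactly when $k\in pa(j)$, and $e^{\eta_j}<R_j$ on the closed unit cube.*

*(b) If $\eta_{jS}$ are the blocks of $\eta_j$, then for some $\omega_j\ge0$ and real $\tau_{jS}$,*
$$\frac{\pi_j}{1-\pi_j}=\omega_je^{\zeta_j},\qquad \zeta_j=\sum_S\tau_{jS}\,\eta_{jS}.$$

Families may differ between nodes. The simplest case is
$$\eta_j=\gamma_j+\sum_{k\in pa(j)}\beta_{jk}u_k,\qquad \operatorname{logit}\pi_j=\delta_j+\sum_{k\in pa(j)}\alpha_{jk}u_k, \tag{2}$$
with nonzero $\beta_{jk}$ of either sign. This is a nonlinear ZiG-DAG in the sense of Choi and Ni (2023). Their linear predictors arise as a limit, since $K\varphi(x)\to x$ as $K\to\infty$ when $\nu=1$.

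Higher degrees give each edge its own response curve and permit interactions such as $u_1+u_2-2u_1u_2$. Polynomials in $u$ can interpolate any function on a finite set of parent configurations. Thus $K$ and $\nu$ only fix a regression basis.

## 3. Faithfulness Theory

We use the following condition.

**Condition 2** *(i) The constant $K$ is transcendental. (ii) For each node $j$, we have $\tau_{jS}=\tau_{jS'}$ whenever the blocks $\eta_{jS}$ and $\eta_{jS'}$ differ only by a renaming of variables.*

Part (i) excludes countably many bases, and one choice, such as $K=e$, serves for all graphs and parameters. Part (ii) is automatic if zero inflation is absent or constant. It is also automatic if $\operatorname{logit}\pi_j$ is an affine function of $\eta_j$, as in the ZIP($\tau$) model of Lambert (1992). In model (2), it says only that $\beta_{jk}=\beta_{jl}$ implies $\alpha_{jk}=\alpha_{jl}$. Neither part relates the parameters of one node to those of another.

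Conditional independence is an equality between products of two probabilities. We therefore need a tool that applies both to a network and to two copies of it glued together.

A *weight* is a positive sequence equal to a constant times a ratio of finite products of terms $\Gamma(n+c)$ with $c$ real. Both $w_j$ and $w_j^2$ are weights. Two weights are *similar* if their ratio agrees, for large $n$, with a function meromorphic at infinity.

**Definition 3 (Marked systems)** *A marked system $\mathcal S$ consists of a finite set $I$ of slots, an injection $\iota:O\to I$ whose values are the marked slots, and a positive function $\Omega$ on $\mathbb N^I$. Each slot $i$ has a weight $w_i$ and a real polynomial $\theta_i$ in $(u_k)_{k\ne i}$. The slots on which $\theta_i$ depends are the parents of $i$. We require the following.*

*(a) Every slot is marked or is an ancestor of a marked slot.*

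*(b) There is a complex disc $U$ centered at $1$ such that, whenever $y_i\ge1$ and $\varphi(y_i)\in U$,*
$$\Omega(y)=w_i(y_i)\,e^{y_i\theta_i(\varphi(y))}A_i(y_{-i},\varphi(y_i)),$$
*where $A_i(y_{-i},\cdot)$ is holomorphic on $U$ and $\sum_{y_{-i}}\sup_U|A_i(y_{-i},\cdot)|<\infty$.*

*The marginal of $\mathcal S$ is $Z(n)=\sum_{y:\,y\circ\iota=n}\Omega(y)$, for $n\in\mathbb N^O$.*

For a bijection $g:I\to I'$, put $g\cdot y=y\circ g^{-1}$. We call $g$ an *isomorphism* from $\mathcal S$ to $\mathcal S'$ if $g\circ\iota=\iota'$ and, for all $i$, we have $\theta'_{g(i)}(g\cdot u)=\theta_i(u)$ with $w'_{g(i)}$ similar to $w_i$. An isomorphism need not preserve $\Omega$.

**Proposition 4** *Assume Condition 2(i). Suppose that the marginals of $\mathcal S$ and $\mathcal S'$ agree whenever all coordinates are sufficiently large. Then the systems are isomorphic. Moreover, for some $N$ and all $y$ with entries at least $N$,*
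$$\sum_{g\in\operatorname{Iso}(\mathcal S,\mathcal S)}\Omega(g\cdot y)=\sum_{g\in\operatorname{Iso}(\mathcal S,\mathcal S')}\Omega'(g\cdot y). \tag{3}$$

The proposition replaces infinite sums over hidden counts by finite sums over symmetries. Its proof moves from children to parents. Large counts at a slot separate the possible values of its log-rate, and a suitable value of the log-rate reveals the parent counts up to order. This is similar in spirit to Fefferman's (1994) reconstruction of a neural network one layer at a time.

**Theorem 5** *Every Hill ZiG-DAG satisfying Condition 2 is faithful. More precisely, suppose that $a$ and $b$ are d-connected given $C$. Then for every $M$ there are counts $x_a,x_a',x_b,x_b',x_C$, all at least $M$, such that*
$$p(x_a,x_b,x_C)\,p(x_a',x_b',x_C)\ne p(x_a,x_b',x_C)\,p(x_a',x_b,x_C). \tag{4}$$

To prove this, we glue two copies of the network along $C$. Duplicating variables is a standard device for correlation inequalities (Ginibre, 1970). At suitable configurations, the difference between the two sides of (3) factors along a shortest connection from $a$ to $b$. We show that no factor vanishes identically, using a polynomial analogue, for these count families, of the Darmois–Skitovich theorem (Darmois, 1953).

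Theorem 5 concerns whole distributions, so it does not prevent a mean or a correlation from being balanced. It also applies to interventions. Replacing the mechanism of $a$ by a fixed Poisson law gives another network in the class. Hence the law of $X_b$ under $do(X_a=x)$ varies with $x$ if and only if $a$ is an ancestor of $b$.

Applied to single copies, Proposition 4 gives identifiability without causal sufficiency.

**Theorem 6** *Consider two Hill ZiG-DAGs with the same transform $\varphi$, satisfying Condition 2(i), whose node sets both contain $O$. Suppose that they give $X_O$ the same distribution. Then there is a bijection between the two sets $an(O)$ that fixes $O$ and preserves all edges and all log-rate polynomials.*

The number and positions of the hidden nodes need not be known. Finally, two restrictions in Definition 1 cannot simply be dropped from Theorem 5.

**Proposition 7** *(i) There is an unfaithful linear ZiG-DAG, in the sense of Choi and Ni (2023), with four zero-inflated Poisson nodes. Two of its edges act only on zero inflation. It remains unfaithful when parent counts are replaced by their Hill transforms.*

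*(ii) There is an unfaithful Poisson network with four nodes whose log-rates are sums of strictly monotone analytic functions of the variables $u_k$, one for each parent.*

## 4. Algorithms

### 4.1 Strong Faithfulness

Measure conditional dependence by
$$\Delta(a,b\mid C)=\sup_x\big|p(x_a,x_b,x_C)p(x_C)-p(x_a,x_C)p(x_b,x_C)\big|.$$
This vanishes exactly under conditional independence.

Fix $V$, $\varphi$, the orders $(r,s)$ of each family and a bound on the degrees. Let $\Theta$ be a compact set of parameter vectors, each defining a Hill ZiG-DAG that satisfies Condition 2. A vector lists the shapes, the $\omega_j$ and the coefficients of $\eta_j$ and $\zeta_j$. The graph may vary over $\Theta$. For example, $\Theta$ may consist of all acyclic Poisson models with constant zero inflation whose coefficients and odds $\omega_j$ are at most a given number in absolute value.

The *strength* of $k\to j$ is the largest absolute coefficient of a monomial of $\eta_j$ containing $u_k$. Let $\mathcal G_\varepsilon$ retain the edges of strength at least $\varepsilon$.

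**Theorem 8** *For every such $\Theta$ and every $\varepsilon>0$, there is $\kappa>0$ such that, throughout $\Theta$, we have $\Delta(a,b\mid C)\ge\kappa$ whenever $a$ and $b$ are d-connected given $C$ in $\mathcal G_\varepsilon$.*

The corresponding statement is false for compact sets of linear Gaussian models, where three strong edges can cancel exactly.

### 4.2 Constraint-Based Structure Learning

Suppose that we observe $n$ independent copies of $X_O$, where $O\subset V$. Let $\widehat\Delta$ be $\Delta$ evaluated at the empirical distribution.

**Algorithm 1** Run PC if all nodes are observed, and FCI otherwise. Answer each query $(a,b\mid C)$ with "dependent" exactly when $\widehat\Delta(a,b\mid C)>n^{-1/3}$.

**Corollary 9** *In the setting of Theorem 8, let $n>\max\{8^6,(2/\kappa)^3\}$. For every parameter in $\Theta$, the following hold for all queries with probability at least $1-2^{|O|}\exp(-n^{1/3}/32)$.*

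*(i) Pairs that are d-separated in $\mathcal G$ are declared independent.*

*(ii) Pairs that are d-connected in $\mathcal G_\varepsilon$ are declared dependent.*

*On this event, if all edges have strength at least $\varepsilon$, Algorithm 1 returns the same output as it would with a d-separation oracle.*

The algorithm uses no knowledge of $\varphi$ or of the count families. Even when weak edges are present, (ii) says that an accepted marginal independence excludes every directed path of strong edges between the two nodes, whatever hidden confounders $V$ contains.

## 5. Discussion

For Hill ZiG-DAGs satisfying Condition 2, faithfulness follows from the form of the individual mechanisms. No adjustment of one mechanism against another within the class creates an extra conditional independence. The objection that a regulatory system may be tuned onto an exceptional set therefore does not apply to this class.

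The results have three main limitations. First, the proof uses saturation and the transcendence of $K$. We have not settled algebraic $K$, or the exactly linear model with nonzero rate coefficients of arbitrary signs. We also do not know whether Condition 2(ii) is necessary.

Second, $\kappa$ comes from compactness. It depends on $\Theta$, including the number of hidden nodes, and may be very small. Corollary 9 gives uniform consistency but no practical sample size.

Third, Theorem 6 uses exact probabilities of large counts. It is a population statement and does not supply an efficient estimator of hidden structure.

## Appendix A. Proof of Proposition 4

A statement holds for *generic* $n\in\mathbb N^r$ if it holds outside the zero set of some nonzero polynomial. If $P$ is a nonzero polynomial, then $P(\varphi(n))$ is a nonzero rational function of $n$, so it is generically nonzero. We need two lemmas.

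**Lemma 10** *Let $K$ be transcendental, and let $P(u_1,\dots,u_r)$ and $Q(v_1,\dots,v_s)$ be real polynomials. For generic $n\in\mathbb N^r$, the following holds. If $y\in\mathbb N^s$ and $P(\varphi(n))=Q(\varphi(y))$, then $n_i$ is an entry of $y$ for every $i$ such that $P$ depends on $u_i$.*

**Proof** Choose a basis $(e_h)$ over $\mathbb Q(K)$ for the span of the coefficients of $P$ and $Q$. After rescaling the basis, we can write
$$P=\sum_he_hP_h(K,u),\qquad Q=\sum_he_hQ_h(K,v),$$
where $P_h,Q_h$ are polynomials with rational coefficients. Since $\varphi$ takes values in $\mathbb Q(K)$, the assumed equality holds separately for each $h$. By transcendence, we may replace $K$ by an indeterminate $T$:
$$P_h\Big(T,\Big(\frac{n_k^\nu}{T+n_k^\nu}\Big)_k\Big)=Q_h\Big(T,\Big(\frac{y_k^\nu}{T+y_k^\nu}\Big)_k\Big).$$

We may assume that the entries of $n$ are distinct and positive. Suppose that $P$ depends on $u_i$. Choose $h$ such that $P_h$ has degree $m\ge1$ in $u_i$, with leading coefficient $A(T,u_{-i})\ne0$. On the left, the coefficient of $(T+n_i^\nu)^{-m}$ in the Laurent expansion at $-n_i^\nu$ is
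$$n_i^{\nu m}A\Big(-n_i^\nu,\Big(\frac{n_k^\nu}{n_k^\nu-n_i^\nu}\Big)_{k\ne i}\Big).$$
As $n$ ranges over real vectors, the argument of $A$ covers an open set. This coefficient is therefore a nonzero rational function of $n$, and it does not involve $y$. For generic $n$, the left side thus has a pole at $-n_i^\nu$. The right side can have that pole only if some $y_k$ equals $n_i$. ∎

**Lemma 11** *Let $w_1,\dots,w_r$ be pairwise dissimilar weights, and let $\mathsf T\subset\mathbb R$ be bounded and countable. Let $A_{kt}$ be holomorphic on a common region $|z|>R_0$, with $|A_{kt}(z)|\le c_t|z|^m$ for an integer $m$ and $\sum_tc_t<\infty$. If*
$$\sum_kw_k(n)\sum_{t\in\mathsf T}e^{tn}A_{kt}(n)=0$$
*for all large integers $n$, then every $A_{kt}$ vanishes identically.*

**Proof** Discard each $k$ for which all $A_{kt}$ vanish, and suppose that some index remains. The *order* of a weight is its number of gamma factors in the denominator minus the number in the numerator. Let $w_1$ have the least order, and let $\mathcal K$ index the weights of that order.

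For $k\notin\mathcal K$, the ratio $w_k(n)/w_1(n)$ decays faster than every exponential. For $k\in\mathcal K$, the function $r_k=w_k/w_1$ is holomorphic on a half-plane $\operatorname{Re}z\ge R>R_0$. There it has a uniform asymptotic expansion
$$r_k(z)\sim z^{s_k}(d_{k0}+d_{k1}z^{-1}+\cdots),$$
with $s_k$ real and $d_{k0}\ne0$ (Tricomi and Erdélyi, 1951). Put
$$B_t=\sum_{k\in\mathcal K}r_kA_{kt},\qquad f(z)=\sum_te^{tz}B_t(z).$$
By hypothesis, $f(n)$ decays faster than every exponential.

*Step 1: $f$ vanishes.* For $t^*=\sup\mathsf T$ and a large integer $m'$, the function $\tilde f(z)=e^{-t^*z}z^{-m'}f(z)$ is $O(|z|^{-2})$ on the half-plane. It is therefore the Laplace transform of a continuous function $h(v)=O(e^{Rv})$ on $[0,\infty)$.

Fix an integer $n_0>R$, and let $\mu$ be the image of $e^{-n_0v}h(v)\,dv$ under $v\mapsto e^{-v}$. This finite signed measure on $(0,1]$ has moments $\tilde f(n_0+n)$. They decay faster than every exponential, so the Cauchy transform of $\mu$ extends holomorphically to $\mathbb C\setminus\{0\}$. Stieltjes inversion gives $\mu=0$. Hence $f=0$.

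*Step 2: each $B_t$ decays faster than every power.* The $B_t$ have asymptotic expansions in the powers $z^{s_k+m-l}$, $l\in\mathbb N$. By Cauchy's estimates, each coefficient and remainder is bounded by a multiple of $c_t$.

Suppose that some coefficient is nonzero. Let $s$ be the largest exponent at which this happens for any $t$, and let $b_t$ be the coefficient of $z^s$ in $B_t$. Then $\sum_t|b_t|<\infty$. Dividing $f(R+iy)=0$ by $(R+iy)^s$ gives
$$\sum_tb_te^{tR}e^{ity}\longrightarrow0\qquad(y\to\infty).$$
Averaging against $e^{-it_0y}$ over $[0,Y]$ and letting $Y\to\infty$ gives $b_{t_0}=0$ for each $t_0$. This is a contradiction.

*Step 3: such decay is impossible.* Consider nonempty sums $B=\sum_kf_k$ over subsets of $\mathcal K$, where $f_k=r_kA_k$ and $A_k$ is nonzero and meromorphic at infinity. By Step 2, some such sum decays faster than every power along the integers. Take one with the fewest terms. It has at least two, since each term is asymptotic to a nonzero multiple of a power.

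The quotients $q_k(z)=f_k(z+1)/f_k(z)$ are meromorphic at infinity. For an index $l$ in the sum,
$$B(n+1)-q_l(n)B(n)=\sum_{k\ne l}\{q_k(n)-q_l(n)\}f_k(n)$$
also decays faster than every power. Minimality forces $q_k=q_l$ for every $k$ in the sum. Then $f_k(n)/f_l(n)$ is eventually constant, so $w_k$ and $w_l$ are similar, a contradiction. ∎

**Proof of Proposition 4** Write $\mathcal S^+=\mathcal S$ and $\mathcal S^-=\mathcal S'$. Choose $N$ so large that:

- the marginals agree when all entries are at least $N$;
- on $|z|>N-1$, the function $\varphi$ is holomorphic and takes values in both discs $U$;
- each ratio of similar weights in the two systems agrees, for $n\ge N$, with a polynomially bounded holomorphic function on $|z|>N-1$.

A *stage* consists of a finite set of labels $L\supset O$, some of which are called *resolved*. Each resolved label $\ell$ carries a polynomial $P_\ell$ in $(u_m)_{m\in L}$ and a similarity class $W_\ell$.

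A *placement* is a sign $\pm$ together with an injection $\sigma:L\to I^\pm$ extending $\iota^\pm$, subject to three requirements for each resolved $\ell$:

- all parents of $\sigma(\ell)$ lie in $\sigma(L)$;
- renaming each $u_{\sigma(m)}$ as $u_m$ turns $\theta_{\sigma(\ell)}$ into $P_\ell$;
- $w_{\sigma(\ell)}\in W_\ell$.

A stage is *valid* if it has a placement and, for all $n\in\mathbb N^L$ with entries at least $N$,
$$\sum_\sigma\operatorname{sgn}(\sigma)\sum_{y:\,y\circ\sigma=n}\Omega^{\operatorname{sgn}(\sigma)}(y)=0. \tag{5}$$
The stage with $L=O$ and no resolved label is valid by hypothesis.

*Two consequences of Lemma 11.* Fix $\ell$ and $n_{-\ell}$, and suppose that (5) holds for large $n_\ell$. Expand each term by Definition 3(b) at the slot $\sigma(\ell)$. The exponent $\theta_{\sigma(\ell)}(\varphi(y))$ is bounded and does not depend on $n_\ell$. Group the terms by this exponent and by the similarity class of the weight. Lemma 11 shows that, for every real $t$ and class $W$, the terms with
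$$\theta_{\sigma(\ell)}(\varphi(y))=t,\qquad w_{\sigma(\ell)}\in W \tag{6}$$
sum to zero for all $n_\ell\ge N$. In particular, (5) itself holds for all $n_\ell\ge N$.

It follows that (5) need only be checked generically. Indeed, suppose that it holds where $D(n)\ne0$, and let $D_1(n_{-\ell})$ be a nonzero coefficient of $D$ as a polynomial in $n_\ell$. If $D_1(n_{-\ell})\ne0$, then (5) holds for large $n_\ell$, hence for all $n_\ell\ge N$. Repeating this for every label replaces $D$ by a nonzero constant.

*Resolving a label.* Take a valid stage with an unresolved label $\ell$. Choose a placement $\sigma^*$ that maximizes the number of parents of $\sigma^*(\ell)$ outside $\sigma^*(L)$. Call this number $r$. Add $r$ new labels to form $L'$, and extend $\sigma^*$ by sending them to those parents.

Resolve $\ell$ with the polynomial $P_\ell$ and class $W_\ell$ given by this extension. The new stage has a placement. The polynomial $P_\ell$ depends on every new variable and does not depend on $u_\ell$.

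Take a generic $n\in\mathbb N^{L'}$ with distinct entries at least $N$. Apply (6) to the old stage with $t=P_\ell(\varphi(n))$ and $W=W_\ell$, and consider a pair $(\sigma,y)$ in the resulting sum. By Lemma 10, the value of each new label is the value of $y$ at some parent of $\sigma(\ell)$. That parent lies outside $\sigma(L)$ because the entries of $n$ are distinct. There are at most $r$ such parents, so they carry exactly the $r$ new values.

This defines a unique extension $\sigma'$ of $\sigma$ that places the new labels on those parents and satisfies $y\circ\sigma'=n$. After renaming variables by $\sigma'$, the polynomial $\theta_{\sigma(\ell)}$ agrees with $P_\ell$ at $\varphi(n)$. Only finitely many injections exist, so for generic $n$ the two polynomials are equal. Thus $\sigma'$ is a placement of the new stage.

Conversely, a new placement $\sigma'$ restricts to an old one, because the previously assigned polynomials involve only old labels. It places the new labels on parents of $\sigma'(\ell)$, and any $y$ with $y\circ\sigma'=n$ satisfies (6). The sum selected by (6) is therefore exactly the new sum (5). It vanishes generically, so the new stage is valid.

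*Conclusion.* The number of labels never exceeds $\max(|I^+|,|I^-|)$, so we reach a valid stage in which all labels are resolved. The image of any placement then contains the marked slots and is closed under taking parents. By Definition 3(a), every placement is a bijection.

Each inner sum in (5) is now a single positive term, so placements of both signs exist. Fix a positive placement $\sigma_0$. The map $\sigma\mapsto\sigma\circ\sigma_0^{-1}$ identifies the placements of sign $\pm$ with $\operatorname{Iso}(\mathcal S^+,\mathcal S^\pm)$. Setting $n=y\circ\sigma_0$ in (5) gives (3). ∎

## Appendix B. Proof of Theorem 5

We first show that the normalizing constants of several common children cannot cancel.

**Lemma 12** *Let $r\ge1$. For $i=1,\dots,r$, let $F_i(z)$ be either a series of the form (1) or $1+z$, with radius $R_i$. Let $P_i(s,t)=g_i(s)+h_i(t)$, where $g_i,h_i$ are nonconstant real polynomials. Suppose that $e^{P_i}<R_i$ on an open real rectangle. Then*
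$$\partial_s\partial_t\sum_i\log F_i(e^{P_i(s,t)})$$
*does not vanish identically on that rectangle.*

**Proof** Suppose that it does. First assume that every $F_i$ is an exponential $e^{c_iz}$, necessarily with $c_i>0$. Then $\sum_ic_ig_i'h_i'e^{P_i}=0$. Exponentials of polynomials with nonconstant differences are linearly independent over the polynomials. Terms whose $P_i$ differ by a constant have the same nonzero factor $g_i'h_i'$ and positive multipliers, so they cannot cancel. This is a contradiction.

Hence some $F_i$ is not an exponential. Put two indices in the same group when their polynomials are affine functions of one another. For a group with representative $P=g+h$, write $P_i=a_iP+b_i$ and set
$$M(z)=\prod_iF_i(e^{a_iz+b_i}),\qquad W=(\log M)''.$$
The function $M$ is holomorphic on the vertical strip $S$, possibly unbounded in width, where $|e^{a_iz+b_i}|<R_i$ for all $i$ in the group. Thus $W$ is meromorphic on $S$. Our assumption reads
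$$\sum_{\text{groups}}g'(s)h'(t)\,W(P(s,t))=0. \tag{7}$$
Fix a group containing a nonexponential $F_i$. We use $P,M,W,S$ for this group and tildes for the others.

Each $F_i$ satisfies a linear differential equation whose only possible finite singular points are $0$ and $1$. It therefore continues analytically along every path avoiding these points.

*Step 1: $W$ has infinitely many singular points in $\overline S$.* Suppose first that all $F_i$ in the group are entire. They have order at most one, so by Hadamard's factorization theorem the nonexponential one has a zero. This zero is not the origin, since $F_i(0)=1$. Thus $M$ has infinitely many zeros, and each is a pole of $W$.

Otherwise $S$ has a real boundary point $z_*$, at which, say, $R_1=1$ and $a_1z_*+b_1=0$. Let $M_1$ be the product of the factors for which $a_i/a_1$ is rational. It has an imaginary period $\mathrm iT$ and is a Laurent series in $e^{2\pi z/T}$ with nonnegative coefficients. This series diverges beyond $z_*$. By Pringsheim's theorem, $M_1$ is singular at $z_*$, hence at every $z_k=z_*+\mathrm ikT$.

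For each remaining factor, the argument $e^{a_iz_k+b_i}$ follows an irrational rotation on a circle as $k$ varies. The points of that circle where $F_i$ is zero or singular lie in a closed countable set. By equidistribution, all remaining factors are holomorphic and nonzero at $z_k$ for a set of $k$ of density one. If $W$ extended holomorphically to such a $z_k$, then integrating twice and exponentiating would extend $M$, and hence $M_1$. So $W$ is singular at these points.

*Step 2: choice of a singular point.* For every other representative $\tilde P=\tilde g+\tilde h$, the Jacobian $g'\tilde h'-h'\tilde g'$ is a nonzero polynomial. Otherwise $\tilde g'(s)/g'(s)=\tilde h'(t)/h'(t)$ would be constant, and the two groups would coincide. Let $J$ be the product of these Jacobians and $g'h'$.

Since $J$ has finitely many irreducible factors, Step 1 gives a singular point $z_0$ for which the complex curve $\{P=z_0\}$ has no component contained in $\{J=0\}$. No $\tilde P$ is constant on a component of this curve, since the corresponding Jacobian would vanish there.

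For each other group there is a countable set $\tilde E$ such that $\tilde W$ continues holomorphically along all paths avoiding $\tilde E$. One may take the points where some argument $e^{a_iz+b_i}$ equals one, together with the zeros of all branches of the factors. Only countably many points of $\{P=z_0\}$ satisfy $J=0$ or $\tilde P\in\tilde E$ for some other group. Choose a real $t_0$, in the range of the rectangle, that is not the second coordinate of any of these points.

*Step 3: continuation.* Put $q(s)=P(s,t_0)$. Let $B$ be the countable set of $s$ for which $q'(s)=0$ or $\tilde P(s,t_0)\in\tilde E$ for some other group. Our choice gives $z_0\notin q(B)$ and $h'(t_0)\ne0$.

Choose $s_1$ with $(s_1,t_0)$ in the rectangle and $q(s_1)\notin q(B)$. Join $q(s_1)$ to $z_0$ by a path that avoids $q(B)$ and, before its endpoint, stays in $S$ and avoids the zeros of $M$. Such a path exists because $S$ is open and convex and the excluded set is countable. It contains no critical value of $q$, so it lifts through $q$ to a path from $s_1$ that avoids $B$.

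Continue (7), with $t=t_0$, along the lift. The terms from the other groups remain holomorphic up to and including the endpoint. There $g'h'\ne0$ and $q$ is locally invertible. Solving (7) for $W$ extends it holomorphically to $z_0$, a contradiction. ∎

**Proof of Theorem 5** It suffices to prove (4). Suppose that equality holds in (4) for all counts at least $M$. Restrict the network to $an(\{a,b\}\cup C)$, and let $H$ be its set of nodes outside $C$.

*Step 1: the doubled system.* For $x_j\ge1$,
$$p_j(x_j\mid x_{pa(j)})=w_j(x_j)e^{x_j\eta_j}\Psi_j(\eta_j,\zeta_j),\qquad \Psi_j(\eta,\zeta)=\frac1{F_j(e^\eta)(1+\omega_je^\zeta)}.$$
At $x_j=0$ one adds $\pi_j$. By Definition 1(a) and compactness, these factors are holomorphic in $u$ on a common complex neighborhood of the closed cube. On a small enough neighborhood,
$$|p_j(x_j\mid u)|\le c\,w_j(x_j)r_j^{x_j}\quad\text{for some }c<\infty,\ r_j<R_j. \tag{8}$$
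This bound is summable in $x_j$.

Take the slots $I=(H\times\{1,2\})\cup C$. A configuration $y$ gives two configurations $y^1,y^2$ of the network that agree on $C$. Define $u^1,u^2$ likewise, and put $\Omega(y)=p(y^1)p(y^2)$. The slot $(j,s)$ has weight $w_j$ and polynomial $\eta_j(u^s)$. A slot $c\in C$ has weight $w_c^2$ and polynomial
$$\theta_c=\eta_c(u^1)+\eta_c(u^2).$$
Mark $C$ and both copies of $a$ and $b$. Definition 3(a) holds by our restriction to ancestors, and 3(b) follows from (8).

Let $\mathcal S$ be this system, and let $\mathcal S'$ be the same system with the marks of $(b,1)$ and $(b,2)$ exchanged. Their marginals are the two sides of (4).

The set $\mathfrak G=\operatorname{Iso}(\mathcal S,\mathcal S)\cup\operatorname{Iso}(\mathcal S,\mathcal S')$ is a group of permutations of $I$. Its elements fix $(a,1)$, $(a,2)$ and every $c\in C$. Put $\operatorname{sgn}(g)=1$ if $g$ fixes the two copies of $b$, and $\operatorname{sgn}(g)=-1$ if it exchanges them. Proposition 4 gives an $N\ge1$ such that
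$$\sum_{g\in\mathfrak G}\operatorname{sgn}(g)\,\Omega(g\cdot y)=0\quad\text{whenever all entries of }y\text{ are at least }N. \tag{9}$$

*Step 2: invariance of zero inflation.* For $c\in C$, the polynomial $\theta_c$ is $\mathfrak G$-invariant. We claim that $\xi_c=\zeta_c(u^1)+\zeta_c(u^2)$ is invariant too.

A block $\eta_{cS}$ with $S\cap C\ne\emptyset$ gives one block $\eta_{cS}(u^1)+\eta_{cS}(u^2)$ of $\theta_c$. Every $g$ fixes this block, since it fixes one of its variables. A block with $S\cap C=\emptyset$ gives two blocks of $\theta_c$. Blocks of this second kind are permuted among renamed copies of themselves, which have equal coefficients $\tau_{cS}$ by Condition 2(ii). This proves the claim.

*Step 3: components.* Join two nodes of $H$ if one is a parent of the other, or if they occur together in a monomial of some $\eta_c$ with $c\in C$. For each connected component $Q$, call $Q\times\{1\}$ and $Q\times\{2\}$ its *sheets*. Let $ch(Q)$ be the set of nodes of $C$ that have a parent in $Q$.

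The sheets are determined by the polynomials $\theta_i$. Hence $\mathfrak G$ permutes them, and it preserves the associated sets $ch(Q)$. For $c\in C$, no monomial of $\eta_c$ or $\zeta_c$ involves two components. Exchanging the two sheets of any component not containing $a$ is therefore an element of $\mathfrak G$.

An edge of the moral graph between different components must come from a common child in $C$. Since $a$ and $b$ are d-connected, there are components $Q_0,\dots,Q_m$ with $a\in Q_0$, $b\in Q_m$ and
$$C_i=ch(Q_{i-1})\cap ch(Q_i)\ne\emptyset,\qquad i=1,\dots,m.$$
Take $m$ minimal. If $m=0$, every $g$ preserves the sheet containing $(a,1)$ and $(b,1)$. Then all terms in (9) are positive, which is impossible. So $m\ge1$.

By minimality, each $c\in C$ lies in at most two of the sets $ch(Q_i)$, and any two such indices are consecutive. Write
$$g(Q_i\times\{1\})=Q_i^g\times\{s_i(g)\},\qquad \mathcal O_i=\{Q_i^g:g\in\mathfrak G\}.$$
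The classes $\mathcal O_i$ are disjoint. Indeed, $\mathfrak G$ preserves the pair of sheets of $Q_0$ and the pair of sheets of $Q_m$. For $0<i<j<m$, an overlap would give $ch(Q_i)=ch(Q_j)$, which would allow a shortcut from $Q_{i-1}$ to $Q_j$.

For $i\ge1$, let $f_i\in\mathfrak G$ exchange the sheets of every component in $\mathcal O_i$. These elements generate a subgroup $\mathfrak F$ of order $2^m$. On each coset $\mathfrak Fg$, the vector $(s_1,\dots,s_m)$ takes every value in $\{1,2\}^m$ once. Moreover, $s_0=1$ and
$$\operatorname{sgn}(g)=(-1)^{\#\{i:\ s_{i-1}(g)\ne s_i(g)\}}. \tag{10}$$

*Step 4: factorization.* Let $y$ equal $x_C$ on $C$, equal $z_i$ on $Q_i\times\{1\}$ for $0\le i\le m$, and equal $N$ elsewhere. The entries of $x_C$ and the $z_i$ are arbitrary integers at least $N$.

Let $v_c$ be the value of $(\eta_c,\zeta_c)$ when the counts on $C$ are $x_C$ and all counts on $H$ equal $N$. Let $v_{ci}$ be its increment when the counts on $Q_i$ are changed to $z_i$. This increment is zero unless $c\in ch(Q_i)$.

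Apply the invariance of $(\theta_c,\xi_c)$ to the configuration in which only $Q_i\times\{1\}$ is changed. It shows that the transported values on $Q_i^g\times\{s_i(g)\}$ produce the same increment $v_{ci}$. Increments from distinct components add. Thus, in copy $s$ of $g\cdot y$,
$$(\eta_c,\zeta_c)=v_c+\sum_{i:\,s_i(g)=s}v_{ci}.$$
Define
$$T_i^+=\prod_{c\in C_i}\Psi_c(v_c+v_{c,i-1}+v_{ci})\,\Psi_c(v_c),\qquad T_i^-=\prod_{c\in C_i}\Psi_c(v_c+v_{c,i-1})\,\Psi_c(v_c+v_{ci}).$$
The factors $\Psi_c$ with $c\in C_i$ contribute $T_i^+$ to $\Omega(g\cdot y)$ if $s_{i-1}(g)=s_i(g)$, and $T_i^-$ otherwise.

The product of all other factors is positive and constant on each coset $\mathfrak Fg$, for three reasons:

- exchanging the sheets of a component only exchanges their conditional probability factors;
- each $w_c(x_c)^2e^{x_c\theta_c}$ is invariant;
- if $c$ lies in no $C_i$, at most one increment affects it, so the product of its two factors $\Psi_c$ does not depend on the $s_i$.

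By (10), the sum in (9) over each coset is a positive multiple of $\prod_i(T_i^+-T_i^-)$. Therefore
$$\prod_{i=1}^m(T_i^+-T_i^-)=0. \tag{11}$$

*Step 5: contradiction.* The left side of (11) is analytic in $(u_{Q_0},\dots,u_{Q_m},u_C)$ near the closed cube. It vanishes when each coordinate lies in $\{\varphi(n):n\ge N\}$, a set that accumulates at $1$. The identity theorem, applied one coordinate at a time, shows that it vanishes on the cube. Hence $T_i^+\equiv T_i^-$ for some $i$.

Take logarithms, and hold the coordinates in $H\setminus(Q_{i-1}\cup Q_i)$ at $\varphi(N)$. For each $u_C$, the function
$$\sum_{c\in C_i}\big\{\log F_c(e^{\eta_c})+\log(1+\omega_ce^{\zeta_c})\big\} \tag{12}$$
is then a function of $u_{Q_{i-1}}$ plus a function of $u_{Q_i}$.

Choose $c_0\in C_i$ with parents $k\in Q_{i-1}$ and $l\in Q_i$. The nonzero polynomials $\partial_k\eta_{c_0}$ and $\partial_l\eta_{c_0}$ involve only variables in $Q_{i-1}\cup Q_i\cup C$. Choose an interior point where both are nonzero, and vary only $s=u_k$ and $t=u_l$.

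Each $\eta_c$ and $\zeta_c$ is now a polynomial in $s$ plus a polynomial in $t$. Discard the terms of (12) in which either polynomial is constant, and the zero-inflation terms with $\omega_c=0$. The discarded terms have zero mixed derivative, and the rate term of $c_0$ remains. Absorb each remaining $\log\omega_c$ into its exponent. The mixed derivative of the remaining sum vanishes identically, contrary to Lemma 12. ∎

## Appendix C. Proofs of Theorem 6 and Proposition 7

**Proof of Theorem 6** In each network, take $I=an(O)$, mark $O$, let $\Omega$ be the mass function on $I$, and put $\theta_j=\eta_j$. By (8), these are marked systems, and their marginals agree. Proposition 4 gives an isomorphism. It preserves the log-rates, and hence the edges by Definition 1(a). ∎

**Proof of Proposition 7** (i) Take the edges $1\to2\to4$ and $1\to3\to4$. Let $X_1$ be zero-inflated Poisson. Give nodes 2 and 3 the same mechanism, with log-rate $-X_1$ and zero-inflation probability $1/2$. Give node 4 rate one and $\operatorname{logit}\pi_4=X_2-X_3$.

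Given $X_1$, the pair $(X_2,X_3)$ is exchangeable, and exchanging its entries replaces $\pi_4$ by $1-\pi_4$. Hence $E(\pi_4\mid X_1)=1/2$. The conditional mass function of $X_4$ is affine in $\pi_4$, so $X_4$ is independent of its ancestor $X_1$. The same argument applies with $\varphi(X_k)$ in place of $X_k$.

(ii) Let $X_1,X_2$ be independent Poisson roots. Let $X_3,X_4$ be their Poisson children, with rates
$$\lambda_3=(1+u_1)(1+u_2),\qquad \lambda_4=(1+u_1)(2-u_2).$$
The log-rates have the stated form. Since $\lambda_3+\lambda_4=3(1+u_1)$,
$$p(x)=p(x_1)p(x_2)\,\frac{(1+u_1)^{x_3+x_4}e^{-3(1+u_1)}\,(1+u_2)^{x_3}(2-u_2)^{x_4}}{x_3!\,x_4!}.$$
For fixed $(x_3,x_4)$, this factors in $x_1$ and $x_2$. Thus $X_1$ and $X_2$ are independent given their common children. ∎

## Appendix D. Proofs of Theorem 8 and Corollary 9

**Proof of Theorem 8** Each probability $p(x)$ is continuous on $\Theta$, because the series (1) converges locally uniformly in its rate and shapes. By Scheffé's lemma, $p$ is continuous in total variation. Therefore $\Delta(a,b\mid C)$ is continuous.

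Fix a DAG $\mathcal G_0$ in which $a$ and $b$ are d-connected given $C$. The parameters for which $\mathcal G_0\subset\mathcal G_\varepsilon$ form a compact set. Adding edges preserves d-connection, so $\Delta(a,b\mid C)>0$ on this set by Theorem 5. If the set is nonempty, $\Delta$ has a positive minimum on it. Take the least of these minima over the finitely many choices of $\mathcal G_0,a,b,C$. ∎

**Proof of Corollary 9** For $S\subset O$, let $e_S=\sup_x|\hat p(x_S)-p(x_S)|$. Bounding the supremum by the Euclidean norm gives $Ee_S\le n^{-1/2}$. Changing one observation changes $e_S$ by at most $1/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(e_S>n^{-1/2}+t)\le e^{-2nt^2}.$$
Take $t=n^{-1/3}/8$, which exceeds $n^{-1/2}$ when $n>8^6$. With the stated probability, $e_S\le n^{-1/3}/4$ for every $S$. On this event, $|\widehat\Delta-\Delta|\le n^{-1/3}$ for every query.

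If the query is d-separated in $\mathcal G$, then $\widehat\Delta\le n^{-1/3}$. If it is d-connected in $\mathcal G_\varepsilon$, then $\widehat\Delta\ge\kappa-n^{-1/3}>n^{-1/3}$. When $\mathcal G_\varepsilon=\mathcal G$, every answer therefore agrees with the oracle. ∎
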